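# On the Volume Bias of All Overlap Metrics Under Label Noise: Impossibility, a Square Law and Optimal Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are noisy, the segmentations that are optimal for Accuracy or Dice can have a volume far from the expected volume $\mu$ of the target. We determine how much of this bias a different metric could remove. We consider every metric that depends only on the confusion matrix, never rewards additional errors, and gives its best score only to a perfect segmentation. No continuity or convexity is assumed. We show that: (i) no such metric is unbiased, and if the label volumes vary over an interval of small width $w$, the least possible worst-case bias is $(1/2-o(1))w$; (ii) under arbitrary noise, some metric keeps the optimal volume between constant multiples of $\mu^p$ and $\mu^q$ if and only if $q\le1$ and $p\ge\max\{1,2q\}$; and (iii) the least possible worst-case multiplicative bias is of order $\mu^{-1/3}$, and it is attained by the loss $\mathrm{FP}^{5/2}+\mathrm{FN}^2$.

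## 1 Introduction

A medical image is often segmented in order to measure something, such as the volume of a tumor or an infarct. Segmentation methods, however, are selected by their average overlap with manual labels, and annotators disagree about the extent of a structure and sometimes about its presence [1]. A method that is pushed towards the best average score is therefore pushed towards a compromise between the possible labels. The metric decides the volume of this compromise.

Nordström, Hult, Söderberg and Löfman [2] quantified the effect for two metrics. Let the image have volume $1$ and the label have expected volume $\mu$. They proved that the optimal volume lies between $\max\{2\mu-1,0\}$ and $\min\{2\mu,1\}$ for Accuracy, and between $\mu^2$ and $1$ for Dice with soft labels. Both ranges are sharp. For a small structure, Accuracy can thus favor erasing it and Dice can favor filling the image. The authors suggested that the choice of metric may be responsible.

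This raises the question of whether a better metric exists. There are reasons to hope so. The squared volume error is unbiased, although it ignores location. The larger of the false positive volume FP and the false negative volume FN is sensitive to location, and it is unbiased when all labels have the same volume. In this work we answer the question for the whole class of overlap metrics.

**Contributions:** We prove that:

(i) every overlap metric is biased as soon as the labels may differ in volume, and for small differences none is asymptotically better than a metric with a target volume fixed in advance;

(ii) the loss $\mathrm{FP}^2+\mathrm{FN}^2$ keeps the optimal volume in $[\mu^2,\frac43\mu]$ under arbitrary noise, which is contained in both ranges of [2];

(iii) the square is unavoidable, since an upper bound of order $\mu^q$ rules out any lower bound with exponent below $2q$.

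We also give explicit losses attaining every pair of exponents that is not ruled out.

## 2 Related work

Earlier results on volume bias concern particular losses. Bertels et al. [3] showed that soft-Dice is biased under uncertainty and proposed recalibrating the volume afterwards. Popordanoska et al. [4] related the volume bias of soft predictions to their calibration. The closest work is [2], which was extended to soft-Dice in [5] and to a deformation model of the noise in [6]. The extremal example for Dice in [2] consists of a certain core and a diffuse remainder, and the labels in our lower bounds build on that example. Maximizers of expected Dice are characterized in [7, 8, 9]. In weather forecasting, the sensitivity of overlap scores to the size of the predicted area has been analyzed, and adjusted scores have been proposed [10, 11].

Gösgens et al. [12] studied confusion matrix metrics axiomatically and proved that monotonicity, a distance property and a constant baseline are incompatible. Our two assumptions are versions of their monotonicity and maximal agreement axioms. Their theorem does not concern optimal predictions under noise.

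Our question also belongs to the theory of elicitation. The losses whose minimizer is the mean of a real random variable are classical [13, 14]. For a random set, the level set of the marginal probabilities that has the expected volume is called the Vorob'ev expectation [15]. It is optimal for both Accuracy and Dice if the volume is constrained to equal $\mu$ [2, Theorem 4]. Level sets at a fixed level are known to minimize an expected loss without any constraint [16]. Theorem 1 below implies that no overlap loss does this for the Vorob'ev expectation. We know of no earlier lower bound on volume bias that holds for all overlap metrics.

## 3 Preliminaries

Let $\Omega=[0,1]^n$. A *segmentation* is a measurable set $s\subseteq\Omega$, taken up to null sets, and $|s|$ is its Lebesgue measure. A *noisy label* $L$ is a random segmentation with finitely many values, such as a weighted panel of annotators. Its expected volume is $\mu_L=\mathbb E|L|$. We write $x^+=\max\{x,0\}$.

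We express a metric as a loss by subtracting it from the score of a perfect segmentation. This does not change the optimal solutions.

**Definition 1.** An *overlap loss* is a function of a segmentation $s$ and a label $y$ of the form
$$\ell(s,y)=f_{|y|}\big(|s\setminus y|,\,|y\setminus s|\big),$$
where each $f_b:[0,1-b]\times[0,b]\to[0,\infty)$ is non-decreasing in both arguments and vanishes exactly at $(0,0)$.

The dependence on the label volume $b$ is arbitrary. Accuracy corresponds to $f_b(x,z)=x+z$, Dice to $(x+z)/(2b+x-z)$ and Jaccard to $(x+z)/(b+x)$, with $0/0=0$. The class also contains the Tversky indices with positive weights. It is closed under positive linear combinations and under strictly increasing transformations that fix $0$.

The *risk* of $s$ is $R_L(s)=\mathbb E[\ell(s,L)]$. This is the quantity estimated by averaging scores over annotations. For Accuracy it agrees with the soft label convention of [2], and for Dice it does so when $|L|$ is constant.

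**Definition 2.** Let $I$ be an interval. The loss $\ell$ *enforces* $I$ at $L$ if $R_L$ has a minimizer and every minimizer has volume in $I$. It *admits* $I$ at $L$ if $\inf_{|s|\in I}R_L(s)=\inf_sR_L(s)$.

Enforcing implies admitting. Our constructions enforce their bounds, whereas our impossibility results show that bounds are not even admitted. Hence no statement depends on how ties are broken.

Finally, we need two functions derived from the loss. Call $(a,c)$ *feasible* for $b$ if $0\le c\le\min\{a,b\}$ and $a-c\le1-b$, and put
$$F_b(a,c)=f_b(a-c,\,b-c),\qquad P_b(a)=f_b\big((a-b)^+,(b-a)^+\big).$$
Against a label of volume $b$, a segmentation with volume $a$ and overlap $c$ has loss $F_b(a,c)$. This loss is at least $P_b(a)$, with equality if one of the two sets contains the other.

## 4 Main results

An arbitrary loss has no usable first order conditions. We instead construct labels for which no competitor can gain overlap quickly.

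**Lemma 1.** *Let $(a,c)$ be feasible for $b$, with $a<1$. Let $0\le t\le c$ and*
$$\theta=\max\Big\{\frac{c-t}{a-t},\ \frac{b-c}{1-a}\Big\},\qquad 0/0=0.$$
*For every $s$ of volume $a$ and every $\eta>0$ there is a noisy label $Y$, with $|Y|=b$ and $|s\cap Y|=c$ almost surely, that has the following property. For every segmentation $s'$, of volume $a'$ say, there is a feasible pair $(a',c')$ with $F_b(a',c')\le R_Y(s')+\eta$ and*
$$c'\le t+\theta\,(a'-t)^++\eta. \tag{1}$$

The label consists of a core of volume $t$ on which all annotators agree, and a remainder that they scatter independently. Mixing it with a second label turns any volume bound into an inequality for the loss.

**Lemma 2.** *Let $a,b,c,t,\theta$ be as in Lemma 1, and let $b_0\in[0,1]$ and $r>0$. Suppose that $\ell$ admits $I$ at every noisy label whose volume is $b$ with probability $r/(1+r)$ and $b_0$ otherwise. Then for every $\eta>0$ there is a feasible pair $(a',c')$ with $a'\in I$ that satisfies (1) and*
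$$P_{b_0}(a')+rF_b(a',c')\le P_{b_0}(a)+rF_b(a,c)+\eta. \tag{2}$$

We call $r$ the *odds*. Complete proofs of all statements are in the Supplementary Document.

Theorem 1 treats noise that changes the volume by a bounded amount.

**Theorem 1.** *Let $0\le v_0\le v_1\le1$ and $w=v_1-v_0$. Let $\mathcal L$ be the class of noisy labels with $v_0\le|L|\le v_1$ almost surely.*

*(a) Some overlap loss enforces $[\mu_L-w/2,\ \mu_L+w/2]$ at every $L\in\mathcal L$.*

*(b) Let $0<w<2^{-12}$ and $B=\frac w2(1-8w^{1/4})$. For every overlap loss there is an $L\in\mathcal L$ at which it does not admit $[\mu_L-B,\ \mu_L+B]$.*

Part (b) can be applied to a subinterval, so an overlap loss that is unbiased on $\mathcal L$ exists if and only if $w=0$. Note that a bias of $w/2$ is what one gets by ignoring the image and reporting the volume $(v_0+v_1)/2$. The loss in (a) simply pulls the solution towards this volume.

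For (b), we use Lemma 2 with a small and a large label. At high odds the optimal segmentation must grow. This lowers the loss against the large label by a definite amount, although it adds only $O(w^2)$ overlap. At low odds the optimal segmentation must shrink. This removes far more overlap at a bounded cost. One shrinking step makes room for so many growing steps that the total gain exceeds the cost, which is impossible.

We next allow arbitrary noise and ask for relative bounds, since these matter for small structures. Define
$$\ell_q(s,y)=|s\setminus y|^{1+1/q}+|y\setminus s|^2,\qquad \tfrac12\le q\le1.$$

**Theorem 2.** *At every noisy label $L$, with $\mu=\mu_L$, the loss $\ell_q$ enforces*
$$\big[\,6^{-q}\mu^{2q},\ 2^{1+q}\mu^q\,\big].$$
*Moreover, $\ell_1=\mathrm{FP}^2+\mathrm{FN}^2$ enforces $[\mu^2,\frac43\mu]$.*

The proof compares a minimizer with the segmentations obtained by removing or adding a small, evenly spread set.

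In Theorem 2, the lower bound is the square of the upper bound, up to a constant. Our main result is that no overlap loss does better.

**Theorem 3 (square law).** *Let $0<q<1$ and $\alpha,\beta,\mu_0>0$. Suppose that an overlap loss admits $[\alpha\mu_L^{2q},\ \beta\mu_L^q]$ at every noisy label with $0<\mu_L\le\mu_0$. Then $\alpha\le C_q\beta$, where*
$$C_q=4\left(\frac{64}{(1-q)\,\big(1-2^{-(1-q)/2}\big)}\right)^{q}.$$

The difficulty is that the loss may jump, be flat, or weight different scales very differently. The proof has three parts. The first introduces the least regret of a segmentation that is too small, and shows that it decays polynomially with the volume. The second uses this decay to find a scale at which the penalty for false positives is not dominated by the smaller scales. The third compares growing and shrinking steps at that scale.

Together, Theorems 2 and 3 identify all attainable exponents and the order of the best multiplicative bias.

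**Theorem 4.** *(a) Let $p,q>0$. There exist an overlap loss and $\alpha,\beta>0$ such that $[\alpha\mu_L^p,\ \beta\mu_L^q]$ is enforced at every noisy label if and only if*
$$q\le1\quad\text{and}\quad p\ge\max\{1,2q\}.$$
*The same holds with "admitted" in place of "enforced".*

*(b) For $\ell_{2/3}=\mathrm{FP}^{5/2}+\mathrm{FN}^2$ and $\mu_L>0$, every optimal volume is within a factor $4\mu_L^{-1/3}$ of $\mu_L$. For every overlap loss there are noisy labels, with $\mu_L$ arbitrarily small, at which the interval of volumes within a factor $\frac1{25}\mu_L^{-1/3}$ of $\mu_L$ is not admitted.*

Recalibrating the reported volume by a constant factor or a power does not change the ratio $p/q$, so it cannot evade the square law.

Monotonicity is essential in Theorem 1. For the loss $(|s|-|y|)^2+\varepsilon|s\triangle y|$, every optimal volume is within $\varepsilon$ of $\mu_L$. Indeed, correcting a bias $d$ lowers the first term of the risk by $d^2$ and raises the second by at most $\varepsilon d$. This loss can, however, reward the addition of purely false positives.

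## 5 Examples

Two exactly solvable labels show where the square comes from. Let $\mu=1/N$ with $N\ge3$. Let $L_1$ equal $\Omega$ with probability $\mu$ and be empty otherwise. Let $L_2$ be a uniformly chosen cell in a partition of $\Omega$ into $N$ cells of equal volume. Both labels cover every site with probability $\mu$.

Put $\gamma=1+1/q$. Under $\ell_q$, the least risks at volume $a$ are
$$(1-\mu)a^\gamma+\mu(1-a)^2\qquad\text{and}\qquad(1-\mu)^\gamma a^\gamma+\mu^2(1-a)^2 .$$
For $L_2$ we used that, by convexity, it is best to meet all cells equally. The optimal volumes are as follows, with asymptotics as $\mu\to0$.

| Metric | $L_1$ | $L_2$ |
|---|---|---|
| Accuracy | $0$ | $0$ |
| Dice with soft labels | $1$ | $1$ |
| $\ell_1$ | $\mu$ | $\mu^2/\big((1-\mu)^2+\mu^2\big)$ |
| $\ell_q$ | $\sim(2\mu/\gamma)^q$ | $\sim(2\mu^2/\gamma)^q$ |

Both exponents in Theorem 2 are therefore attained, and the lower bound $\mu^2$ for $\ell_1$ is asymptotically exact.

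## 6 Conclusion

Volume bias under label noise is a property of every overlap metric. A change of metric can reduce the worst case considerably, and Theorem 4 gives the exact exponents that can be reached. Removing the bias requires leaving the class, for example by constraining the volume as in [2] or by estimating it from calibrated probabilities as in [4].

**Broader impacts:** An optimal overlap score does not certify a volume measurement, whichever overlap metric is used. Where clinical decisions depend on volume, the volume should be validated separately.

**Limitations:** The results concern the worst case, and we report no experiments on clinical data. The labels in the lower bounds are finely scattered and may need many annotators and a high resolution. The constants are not optimized. Theorem 1 is sharp only as $w\to0$, and the lower bound in Theorem 4(b) is proved along a sequence of volumes tending to zero. Metrics that use spatial distances, such as the Hausdorff distance, are not covered.

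## References

[1] S. G. Armato III et al. The Lung Image Database Consortium (LIDC) and Image Database Resource Initiative (IDRI): a completed reference database of lung nodules on CT scans. *Medical Physics* 38, 2011.

[2] M. Nordström, H. Hult, J. Söderberg, F. Löfman. On image segmentation with noisy labels: characterization and volume properties of the optimal solutions to Accuracy and Dice. *NeurIPS*, 2022.

[3] J. Bertels, D. Robben, D. Vandermeulen, P. Suetens. Theoretical analysis and experimental validation of volume bias of soft Dice optimized segmentation maps in the context of inherent uncertainty. *Medical Image Analysis* 67, 2021.

[4] T. Popordanoska, J. Bertels, D. Vandermeulen, F. Maes, M. B. Blaschko. On the relationship between calibrated predictors and unbiased volume estimation. *MICCAI*, 2021.

[5] M. Nordström, H. Hult, A. Maki, F. Löfman. Noisy image segmentation with soft-Dice. arXiv:2304.00801, 2023.

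[6] M. Nordström, H. Hult, A. Maki. Marginal thresholding in noisy image segmentation. arXiv:2304.04116, 2023.

[7] W. Waegeman, K. Dembczyński, A. Jachnik, W. Cheng, E. Hüllermeier. On the Bayes-optimality of F-measure maximizers. *JMLR* 15, 2014.

[8] B. Dai, C. Li. RankSEG: a consistent ranking-based framework for segmentation. *JMLR* 24, 2023.

[9] Z. Wang, B. Dai. On the relaxation of conditional independence assumption for image segmentation. arXiv:2609.38930, 2026.

[10] M. E. Baldwin, J. S. Kain. Sensitivity of several performance measures to displacement error, bias, and event frequency. *Weather and Forecasting* 21, 2006.

[11] F. Mesinger. Bias adjusted precipitation threat scores. *Advances in Geosciences* 16, 2008.

[12] M. Gösgens, A. Zhiyanov, A. Tikhonov, L. Prokhorenkova. Good classification measures and how to find them. *NeurIPS*, 2021.

[13] L. J. Savage. Elicitation of personal probabilities and expectations. *JASA* 66, 1971.

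[14] T. Gneiting. Making and evaluating point forecasts. *JASA* 106, 2011.

[15] I. Molchanov. *Theory of Random Sets*. Springer, 2005.

[16] T. Fissler, R. Frongillo, J. Hlavinová, B. Rudloff. Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. *Electronic Journal of Statistics* 15, 2021.

---

# Supplementary Document

## A Proofs

### A.1 Generalities

The following facts are used throughout.

1. Each $f_b$ is bounded, by $f_b(1-b,b)$.
2. For feasible pairs, $F_b(a',c')\ge F_b(a,c)$ whenever $a'\ge a$ and $c'\le c$. Also, $F_b(a',c')\ge F_b(c,c)$ whenever $c'\le c\le b$, whatever the value of $a'$.
3. $P_b(b)=0$, and $P_b$ is positive and non-decreasing on $(b,1]$. In particular $\ell(s,\emptyset)=P_0(|s|)$ is non-decreasing in $|s|$.
4. The risk of a mixture of noisy labels is the corresponding mixture of their risks.
5. If every $f_b$ is continuous, then $R_L$ has a minimizer. Indeed, $R_L(s)$ is a continuous function of the volumes that $s$ occupies in the finitely many atoms generated by the values of $L$. These volumes range over a compact box.

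### A.2 Proof of Lemma 1

Partition $\Omega$ into a set $K\subseteq s$ of volume $t$, the set $s\setminus K$, and $\Omega\setminus s$. Let $m$ take the values $1$, $(c-t)/(a-t)$ and $(b-c)/(1-a)$ on these parts. By feasibility, $0\le m\le1$.

Each part of positive volume, with normalized Lebesgue measure, is a nonatomic probability space. It therefore contains $N$ independent events whose probability is the value of $m$ on that part. Let $y_i$ be the union of the $i$-th events of the parts, and let $Y$ be uniform on $y_1,\dots,y_N$. Then $|y_i|=b$ and $|s\cap y_i|=c$.

By independence, the functions $\mathbf 1_{y_i}-m$ are orthogonal in $L^2(\Omega)$, and their norms are at most $1$. For any $s'$, Bessel's inequality gives
$$\sum_{i=1}^N\Big(|s'\cap y_i|-\int_{s'}m\Big)^2\le1.$$
Since $m\le\theta\le1$ outside $K$, we have $\int_{s'}m\le t+\theta(a'-t)^+$. Hence $c'=|s'\cap y_i|$ satisfies (1) for all but at most $\eta^{-2}$ indices $i$.

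Take $N>\eta^{-2}$. Among the indices that satisfy (1), choose one with the least loss. Then
$$R_Y(s')\ge\Big(1-\frac1{N\eta^2}\Big)F_b(a',c')\ge F_b(a',c')-\frac{f_b(1-b,b)}{N\eta^2}.$$
The last fraction is at most $\eta$ for large $N$, independently of $s'$. ∎

### A.3 Proof of Lemma 2

Choose $s$ of volume $a$ and $y_0$ of volume $b_0$ so that one contains the other. Take $Y$ from Lemma 1, with a tolerance $\eta'$ such that $(1+r)\eta'\le\eta$. Let $L$ be $Y$ with probability $r/(1+r)$ and $y_0$ otherwise.

Since $I$ is admitted at $L$, some $s'$ with volume $a'\in I$ satisfies
$$\ell(s',y_0)+rR_Y(s')\le\ell(s,y_0)+rR_Y(s)+\eta'=P_{b_0}(a)+rF_b(a,c)+\eta'.$$
With $c'$ from Lemma 1, the left side is at least $P_{b_0}(a')+rF_b(a',c')-r\eta'$. ∎

### A.4 Proof of Theorem 1

**Part 1, construction.** Let $h=w/2$, $\bar v=(v_0+v_1)/2$ and $\varphi(a)=ha+(1-2h)(a-\bar v)^+$. For $w>0$ put
$$f_b(x,z)=\varphi(b+x-z)-\varphi(b)+z.$$
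The slopes of $\varphi$ are $h$ and $1-h$, so $f_b$ is continuous and strictly increasing in both arguments. For $w=0$ put $f_b(x,z)=\max\{x,z\}$. In both cases, for $L\in\mathcal L$ and $m(\omega)=\mathbb P(\omega\in L)$,
$$R_L(s)=\varphi(|s|)-\int_sm+\text{const}.$$

Let $s$ be a minimizer, and note that $|\bar v-\mu_L|\le h$. This settles the case $|s|=\bar v$.

If $|s|<\bar v$, then $m\le h$ almost everywhere outside $s$, since otherwise adding a small set would lower the risk. Thus $\mu_L-h\le|s|<\bar v\le\mu_L+h$.

If $|s|>\bar v$, then similarly $m\ge1-h$ almost everywhere on $s$. Thus $\mu_L-h\le\bar v<|s|\le\mu_L+h$. This proves (a).

**Part 2, setup for the lower bound.** Suppose that $\ell$ admits $[\mu_L-B,\mu_L+B]$ at every $L\in\mathcal L$. Complementing all sets preserves the class of overlap losses, so we may assume $v_0\le1/2$. Put $\varepsilon=2w^{1/4}<1/4$, so that $B=(1/2-2\varepsilon)w$, and let
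$$e=\varepsilon w,\qquad A=(\tfrac12+\varepsilon)w,\qquad r=\frac{\varepsilon}{1-\varepsilon},\qquad M=\lfloor\varepsilon^{-2}\rfloor,\qquad\delta=\frac{\varepsilon^2w}{M}\ge16w^2.$$

We use Lemma 2 with $b=v_1$ and $b_0=v_0+e$, and measure all volumes, overlaps and cores from $v_0$. Accordingly, write
$$F(a,c)=F_b(v_0+a,v_0+c),\qquad P(a)=P_{b_0}(v_0+a),\qquad\Delta=P(A)>0.$$
The bound (1) keeps its form in these coordinates. The second ratio in $\theta$ becomes $(w-c)/(1-v_0-a)$, which is at most $4w$ when $a\le w$ and $c\ge-w/2$.

At odds $1/r$ the expected volume lies in $[(1-\varepsilon)w,w]$, so $[A,3w/2]$ is admitted. At odds $r$ it lies in $[0,2\varepsilon w]$, so $[-w/2,w/2]$ is admitted.

**Part 3, growing.** Let $(a,c)$ be feasible, with $a\le w$ and $-w/2\le c\le e$. Apply Lemma 2 with odds $1/r$ and $t=c$. For small $\eta$, it gives $a'\ge A$ and $c'\le c+4w\cdot2w+\eta\le c+\delta$. The pair $(A,c+\delta)$ is feasible, because $c+\delta<A<w$ and $A-c\le2w\le1-v_1$. Using monotonicity in (2) and letting $\eta\to0$, we obtain
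$$rP(a)+F(a,c)\ge r\Delta+F(A,c+\delta). \tag{3}$$

Since $P(e)=0$, it follows that
$$F(A,c)\ge F(e,c)\ge r\Delta+F(A,c+\delta),\qquad0\le c\le e.$$
Put $c_1=e-M\delta=e-\varepsilon^2w\ge0$. Applying the last inequality $M-1$ times gives
$$F(A,c_1+\delta)\ge(M-1)r\Delta+F(A,e). \tag{4}$$

**Part 4, shrinking.** Apply Lemma 2 to $(A,e)$ with odds $r$ and $t=0$. Here $\theta=e/A$, since $e/A\ge\varepsilon\ge4w$. For small $\eta$ we obtain $a'\in[-w/2,w/2]$ and
$$c'\le\frac eA\cdot\frac w2+\eta=e-\frac{\varepsilon^2w}{1/2+\varepsilon}+\eta\le c_1.$$
Replace $c'$ by $\min\{a',c_1\}$, which is at least as large. This preserves feasibility and (2), and it ensures $-w/2\le c'\le c_1$.

Using (2), the inequality $1/r\ge r$, and then (3) and (4),
$$\frac{\Delta+\eta}{r}+F(A,e)\ \ge\ rP(a')+F(a',c')\ \ge\ r\Delta+F(A,c_1+\delta)\ \ge\ Mr\Delta+F(A,e).$$
Letting $\eta\to0$ gives $M\le r^{-2}=(\varepsilon^{-1}-1)^2<\varepsilon^{-2}-1$. This contradicts the definition of $M$. ∎

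### A.5 Proof of Theorem 2

Put $\gamma=1+1/q\in[2,3]$. Let $s$ be a minimizer, and write $a=|s|$, $X=|s\setminus L|$, $Z=|L\setminus s|$ and $T=|s\cap L|$.

Remove a fraction $h$ of $s$ within every atom generated by the values of $L$. This changes $(X,Z)$ to $((1-h)X,\ Z+hT)$. Adding a fraction $h$ of the complement of $s$ in the same way changes it to $(X+h(1-|s\cup L|),\ (1-h)Z)$. In both cases the right derivative of the risk at $h=0$ is non-negative. Hence
$$\gamma\,\mathbb E[X^\gamma]\le2\,\mathbb E[ZT],\qquad2\,\mathbb E[Z^2]\le\gamma\,\mathbb E[X^{1/q}]. \tag{5}$$

**Part 1, general $q$.** We have $X\ge a-|L|$ and $ZT\le a|L|$. By Jensen's inequality, the first inequality in (5) gives $((a-\mu)^+)^\gamma\le a\mu$. So either $a\le2\mu$ or $(a/2)^\gamma\le a\mu$. In both cases $a\le2^{1+q}\mu^q$.

Likewise, $Z\ge|L|-a$ and $X\le a$ give $2((\mu-a)^+)^2\le3a^{1/q}$. So either $a\ge\mu/2$ or $a^{1/q}\ge\mu^2/6$. In both cases $a\ge6^{-q}\mu^{2q}$.

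**Part 2, the case $q=1$.** Since $T\le a$ and $Z=|L|-T\ge0$,
$$X^2-ZT\ge(a-T)^2-a(|L|-T)=a^2-aT+T^2-a|L|\ge\tfrac34a^2-a|L|.$$
Taking expectations and using (5) gives $a\le\frac43\mu$.

Put $\bar T=\mathbb E T$. The second inequality in (5) gives $(\mu-\bar T)^2\le a-\bar T$, that is,
$$a\ge\mu^2+\bar T(1-2\mu+\bar T).$$
This proves $a\ge\mu^2$ when $\mu\le1/2$. The loss $\ell_1$ is invariant under complementing all sets, so the upper bound also gives $1-a\le\frac43(1-\mu)$. When $\mu\ge1/2$, the right side is at most $1-\mu^2$. ∎

### A.6 Proof of Theorem 3

We may assume $\mu_0\le1/2$. Put $\rho=1-q$ and $P=P_0$. Lemma 2 is always used with $b_0=0$. The notation $\asymp$ means equality up to positive factors bounded in terms of $\alpha,\beta,q$.

Against a deterministic label of volume $\mu$, all segmentations of volume at least $\mu+x$ have loss at least $f_\mu(x,0)$, which is positive for $x>0$. The hypothesis therefore implies
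$$\alpha\mu^{2q}\le\mu,\qquad0<\mu\le\mu_0. \tag{6}$$

**Part 1, decay of the least regret.** For $a>0$, let $b(a)$ be the smallest integer power of $2$ with $\alpha(b(a)/2)^{2q}\ge2a$, and let $U(a)=\beta b(a)^q$. These functions are non-decreasing, with $b(a)\asymp a^{1/(2q)}$ and $U(a)\asymp a^{1/2}$.

Fix $a_0>0$ with $b(a_0)\le\mu_0$ and $U(a_0)\le1/2$. For $a\le a_0$, we have $4a\le b(a)$ by (6), and
$$\ell\text{ admits }[2a,U(a)]\text{ at every }L\text{ with }b(a)/2\le\mu_L\le b(a). \tag{7}$$

For a segmentation $s$ of volume $a\in(0,a_0]$, define the least regret
$$H(a)=\inf\Big\{R_L(s)-\inf_{s'}R_L(s')\ :\ \mu_L=b(a)\Big\}.$$
This depends only on $a$, because any two sets of equal volume are related by a measure preserving isomorphism of $\Omega$ modulo null sets. A deterministic label shows that $0\le H(a)\le\max f_{b(a)}$. Hence $H$ is bounded on compact subsets of $(0,a_0]$, where $b(\cdot)$ takes finitely many values.

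The least regret bounds the cost of growth for other labels as well. If $|s|=a\in(0,a_0]$, $\mu_{L_0}\le b(a)$ and $\eta>0$, then some $s'$ satisfies
$$2a\le|s'|\le U(a),\qquad R_{L_0}(s')\le R_{L_0}(s)+H(a)+\eta. \tag{8}$$
To see this, choose $L$ within $\eta/2$ of the infimum defining $H(a)$, and apply (7) to the equal mixture of $L_0$ and $L$. This gives $s'$ of the required volume with
$$R_{L_0}(s')-R_{L_0}(s)\le R_L(s)-R_L(s')+\eta/2\le H(a)+\eta.$$

We claim that
$$H(a)=O(a^\rho)\quad\text{as }a\to0. \tag{9}$$
Suppose not. Take near-maximizers of $H(x)/x^\rho$ on intervals $[z,a_0]$, and let $z\to0$. This yields arbitrarily small $a$ with $H(a)>0$ and
$$H(x)\le2H(a)(x/a)^\rho,\qquad a\le x\le a_0. \tag{10}$$
Fix such an $a$ and a segmentation $s$ of that volume. Write $b=b(a)$, $U=U(a)$ and $F=F_b$. Since $a/(bU)\asymp a^{-\rho/(2q)}$, we may assume $12bU\le a$ and $8U\le a_0$. We estimate
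$$D=F(a,a/2)-F(a,a)$$
in two ways. In both, $0<\eta\le bU$.

*Lower estimate.* Let $0\le c\le a-3bU$, and take $Y$ from Lemma 1 for $(a,c)$ with $t=c$. Here $\theta\le2b$. Every $s'$ with volume in $[2a,U]$ therefore has $R_Y(s')\ge F(a,c+3bU)-\eta$. By (7), the same bound holds for $\inf R_Y$. Since $\mu_Y=b$ and $\eta$ is arbitrary,
$$H(a)\le F(a,c)-F(a,c+3bU).$$
Summing over consecutive steps in $[a/2,a]$ gives
$$D\ge\Big\lfloor\frac a{6bU}\Big\rfloor H(a). \tag{11}$$

*Upper estimate.* Take $Y$ from Lemma 1 for $(a,a)$ with $t=a$, so that $\theta\le b$. Let $L_0$ be the equal mixture of $Y$ and the empty label. Its expected volume $b/2$ is at most $b(x)$ for all $x\ge a$.

Starting from $s$, apply (8) repeatedly with this $L_0$, with tolerances summing to at most $\eta$. Stop when the volume first reaches a value $u\ge8U$. Then $u\le U(a_0)\le1/2$. The volumes at which (8) was applied lie in $[a,8U)$ and at least double at each step. By (10), the values of $H$ at these volumes sum to at most
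$$E=\frac{2H(a)}{1-2^{-\rho}}\Big(\frac{8U}a\Big)^\rho.$$
Applying the property of $Y$ in Lemma 1 to the final segmentation gives a feasible pair $(u,c')$ with $c'\le a+bu+\eta$ and
$$P(u)+F(u,c')\le P(a)+F(a,a)+2E+3\eta.$$

Now apply Lemma 2 to $(u,c')$ with odds $1$, $t=0$ and $I=[2a,U]$. Since $\eta\le a$ and $8U\le u\le1/2$, we have $\theta\le a/(4U)+2b$. The resulting pair $(d,c'')$ has $d\ge2a$ and
$$c''\le a/4+2bU+\eta\le a/2.$$
Therefore
$$P(a)+F(a,a/2)\le P(d)+F(d,c'')\le P(a)+F(a,a)+2E+4\eta,$$
and so $D\le2E$.

Combining this with (11) and dividing by $H(a)$ yields
$$\Big\lfloor\frac a{6bU}\Big\rfloor\le\frac4{1-2^{-\rho}}\Big(\frac{8U}a\Big)^\rho.$$
The left side has order $a^{-\rho/(2q)}$ and the right side has order $a^{-\rho/2}$. As $q<1$, this fails for small $a$, which proves (9).

**Part 2, choice of scale.** Let $Q(a)=P(a)-P(0+)$ for $a>0$. By (8) with the empty label, $P(2a)-P(a)\le H(a)$. Summing (9) over dyadic scales gives $Q(a)=O(a^\rho)$.

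Also, $Q$ is positive. Otherwise $P$ is constant on some interval $(0,z]$. Let $L$ be a fixed set $y$ of volume $z$ with probability $\pi>0$, and empty otherwise. For small $\pi$, the hypothesis says that a subinterval of $(0,z/2]$ is admitted at $L$. But every $s$ with $0<|s|\le z/2$ has $R_L(s)\ge R_L(y)+\pi f_z(0,z/2)$, which is a contradiction.

It follows that there are arbitrarily small $k$ with $Q(k/2)\le2^{-\rho/2}Q(k)$. If there were not, then $Q(2^{-j}z)\ge2^{-j\rho/2}Q(z)>0$ for some $z$ and all $j\ge0$, contradicting $Q(a)=O(a^\rho)$. For such a $k$, and with $\kappa=1-2^{-\rho/2}$,
$$P(u)-P(c)\ge\kappa\,Q(u)\qquad\text{whenever }0<c\le k/2\text{ and }u\ge k. \tag{12}$$

**Part 3, growing and shrinking.** We now redefine $b$ and $U$ by
$$\alpha(b/2)^{2q}=k,\qquad U=\beta(b/2)^q,$$
and write $F=F_b$. Since $bU/k\asymp b^\rho$, we can choose $k$ satisfying (12) so small that $b\le\mu_0$, $U\le1/2$ and $8bU\le k$. By (6), $k\le b/2$. All pairs $(u,c)$ with $0\le c\le k$ and $c\le u\le U$ are then feasible. At odds $1$, the interval $[k,U]$ is admitted.

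*Growing.* Put $c_0=k/4$. As long as $c_j\le k/2$, apply Lemma 2 to $(c_j,c_j)$ with odds $1$, $t=c_j$ and $\eta\le\min\{bk,\ \kappa Q(k)/2\}$. Here $\theta\le b$. We obtain a volume $u_j\in[k,U]$ and an overlap of at most
$$c_{j+1}:=c_j+2bu_j\le3k/4.$$
By (2) and (12),
$$F(c_{j+1},c_{j+1})\le F(u_j,c_{j+1})\le F(c_j,c_j)-\tfrac\kappa2Q(u_j).$$
Each step increases $c_j$ by at least $2bk$, so there is a last step $J$. Since $c_{J+1}>k/2$,
$$\sum_{j=0}^J\frac{bu_j}k>\frac18. \tag{13}$$
Put $T_j=Q(u_0)+\dots+Q(u_j)$. By telescoping and monotonicity,
$$F(u,c_{j+1})\le F(c_0,c_0)-\tfrac\kappa2T_j,\qquad k\le u\le u_j,\quad0\le j\le J. \tag{14}$$

*Shrinking.* Fix $u$ and $j$ as in (14), and let $\nu=(u/(4\beta))^{1/q}<b/2$. At odds $r=\nu/(b-\nu)$ the expected volume is $\nu$, so a subinterval of $(0,u/4]$ is admitted.

Apply Lemma 2 to $(u,c_{j+1})$ with these odds and $t=0$. Here $\theta\le\max\{3k/(4u),\,2b\}$. For small $\eta$, the resulting pair $(d,c')$ has $d>0$ and $c'\le3k/16+\eta\le c_0$. Hence $P(d)\ge P(0+)$ and $F(d,c')\ge F(c_0,c_0)$. Inserting these bounds and (14) into (2), and letting $\eta\to0$, gives $Q(u)\ge r\kappa T_j/2$.

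By the definition of $b$,
$$r\ge\frac\nu b=\frac b4\Big(\frac\alpha{4\beta}\Big)^{1/q}\Big(\frac uk\Big)^{1/q}.$$
We conclude that
$$Q(u)\ge\Lambda b\,T_j\Big(\frac uk\Big)^{1/q},\qquad\text{where }\Lambda=\frac\kappa8\Big(\frac\alpha{4\beta}\Big)^{1/q}. \tag{15}$$

*Comparison.* Put $\tau_j=\Lambda bT_j/Q(k)>0$ and $\tau_{-1}=0$. Taking $u=k$ in (15) gives $\tau_J\le1$. Taking $u=u_j$, and using that $Q$ is non-decreasing, gives
$$\frac{Q(u_j)}{Q(k)}\ge\max\Big\{1,\ \tau_j\Big(\frac{u_j}k\Big)^{1/q}\Big\}\ge\tau_j^q\,\frac{u_j}k.$$
Thus $\tau_j-\tau_{j-1}\ge\Lambda\tau_j^q\,bu_j/k$. By concavity of $x\mapsto x^\rho$,
$$\tau_j^\rho-\tau_{j-1}^\rho\ge\rho\,\tau_j^{-q}(\tau_j-\tau_{j-1})\ge\rho\Lambda\frac{bu_j}k.$$
Summing over $j$ and using (13) gives $1\ge\rho\Lambda/8$. That is, $(\alpha/(4\beta))^{1/q}\le64/(\kappa\rho)$, which is the inequality $\alpha\le C_q\beta$. ∎

### A.7 Proof of Theorem 4

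**Part 1, exponents.** Suppose $q\le1$ and $p\ge\max\{1,2q\}$, and let $q'=\max\{q,1/2\}$. For $\mu\le1$ we have $\mu^p\le\mu^{2q'}$ and $\mu^{q'}\le\mu^q$. By Theorem 2, $\ell_{q'}$ enforces bounds of the required form.

Conversely, suppose that $[\alpha\mu_L^p,\beta\mu_L^q]$ is admitted at every noisy label. Deterministic labels give $\alpha\mu^p\le\mu\le\beta\mu^q$ for all $\mu\in(0,1]$, so $q\le1\le p$.

If $p<2q$, choose $q'$ with $p/2<q'<q$. Then $q'<1$, and for all small $\mu$,
$$[\alpha\mu^p,\ \beta\mu^q]\subseteq[\,2C_{q'}\mu^{2q'},\ \mu^{q'}\,].$$
The larger interval is then admitted too, which contradicts Theorem 3.

**Part 2, multiplicative bias.** For $q=2/3$, both $6^q$ and $2^{1+q}$ are below $4$, so Theorem 2 gives the upper bound.

The volumes within a factor $\frac1{25}\mu^{-1/3}$ of $\mu$ form the interval $[25\mu^{4/3},\ \mu^{2/3}/25]$. If this interval were admitted at all labels with sufficiently small $\mu>0$, then Theorem 3 would give $625\le C_{2/3}$. However,
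$$C_{2/3}=4\Big(\frac{192}{1-2^{-1/6}}\Big)^{2/3}<600.$$
This contradiction completes the proof. ∎
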